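# On the Minimax Sample Size of Selection Procedures for Dependent Gaussian Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Common random numbers make the populations in a simulation study dependent, whereas the classical sample-size theory for many populations assumes independence. We determine, up to universal constants, the minimax sample size for indifference-zone selection of the $s$ best of $k$ Gaussian populations, for every $k$, every $s$ and every covariance matrix. It is the Robbins–Siegmund expression, maximized over subfamilies of the populations. The governing quantity is therefore Sudakov's packing functional, and it can be much smaller than the expected maximum of the noise. The bound is attained by a new single-stage rule that runs in polynomial time. Selecting the largest sample mean can be less efficient by a factor of order $(\ln\ln k)^2$, and so can every procedure with a good-selection guarantee. This order is exact. For an unknown covariance matrix, we find the exact order of the loss of the best two-stage procedure. The loss stays bounded if and only if the first stage has size at least of order $\ln k$.

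## 1. Introduction

A basic question of ranking and selection (R&S) is how many observations are needed to find the best among many noisy alternatives. In the indifference-zone formulation of Bechhofer [2], the $s$ largest of $k$ means exceed the others by at least $\Delta$, and they must be identified with probability at least $1-\alpha$. For independent Gaussian populations with a common known variance $\sigma^2$, the natural rule, which selects the largest sample means, is an optimal single-stage rule [8]. Robbins and Siegmund [17] showed that for $s=1$ it needs about $2\sigma^2\Delta^{-2}\ln k$ observations per population as $k\to\infty$.

Jacobovic and Zuk [12] extended this result to growing $s$ by means of extreme value theory. They also compared the two-stage procedures of Dudewicz and Dalal [6] and Rinott [16] for unknown variances, and suggested a first stage of size logarithmic in $k$; see also [11]. Their discussion raises the problem of developing such a theory for dependent populations. This problem matters in simulation, where all systems are often run on the same random inputs. The standard procedures for that setting use Bonferroni's inequality or assume a special covariance structure [5, 15].

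The extreme value approach suggests that $\sigma\sqrt{2\ln k}$ should be replaced by the expected maximum $w$ of the noise vector, also called its Gaussian width. The strongest related results that we know of, obtained for linear bandits, point the same way. Katz-Samuels, Jain, Karnin and Jamieson [13] proved that a squared Gaussian width determines the sample size of the empirical maximizer under a fixed design. Maiti, Xu and Jamieson [14] proved that it is necessary for every fixed-design rule that must always return a nearly best alternative. For the indifference-zone problem, however, the usual information inequalities give only a smaller lower bound in terms of packing numbers.

We show that the smaller bound is the right one. Let $X$ be one joint observation of the populations. For all $k$, $s$, $\alpha\le1/4$ and all covariance matrices, the minimax sample size is, up to universal constants and rounding,

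$$
\frac1{\Delta^2}\ \max_{U\subseteq\{1,\dots,k\},\ |U|\ge2}\ \Big[\min_{i\ne j\in U}\operatorname{Var}(X_i-X_j)\Big]\ln\frac{|U|}{\alpha}. \tag{1.1}
$$

A hierarchy of correlations makes $w$ accumulate contributions from many scales, but a suitable rule pays only for the hardest scale.

Section 2 constructs the grouping algorithm behind this rule and proves the two probabilistic theorems used later. Section 3 proves (1.1). It also shows that the natural rule, and good selection in general, lose a factor of exact order $(\ln\ln k)^2$ in the worst case. Section 4 treats an unknown covariance matrix. There, the best two-stage procedure with first-stage size $N_0$ loses a factor of exact order $\big(1+\ln_+\frac{\ln k}{N_0}\big)^2$, where $\ln_+=\max(\ln,0)$.

Several ingredients are borrowed. The lower bound in (1.1) uses the standard local packing method [20], and the proof of Theorem 2.2 uses standard chaining and random projection arguments [19]. The principle that a stable selection cannot be strongly biased is familiar from adaptive data analysis [7]. The suboptimality of empirical optimization relative to entropy bounds has a precedent in estimation [3]. To our knowledge, the grouping algorithm, the upper bound in (1.1) and the results of Section 4 are new.

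## 2. Packing Numbers and Grouping of Gaussian Vectors

Throughout, $k\ge2$ and $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants, and $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$.

Let $\rho$ be a metric on $[k]$ with diameter $D$. Write $\operatorname{sep}(U)$ for the smallest distance between distinct points of $U$. Write $M(\varepsilon)$ for the largest size of a set whose points are at mutual distances at least $\varepsilon$. For $0<\alpha\le1$ define

$$
H_\alpha(\rho):=\max_{|U|\ge2}\operatorname{sep}(U)^2\ln\frac{|U|}\alpha=\max_{0<\varepsilon\le D}\varepsilon^2\ln\frac{M(\varepsilon)}\alpha,
\qquad S(\rho):=\sqrt{H_1(\rho)}.
$$

The quantity $S$ is Sudakov's functional. Directly from the definition,

$$
D^2\ln(2/\alpha)\le H_\alpha,\qquad S^2\le H_\alpha\le S^2\log_2(2/\alpha). \tag{2.1}
$$

The following algorithm proceeds from fine scales to coarse ones. It attaches a coordinate to an earlier one that is close both in the metric and in its observed value. The score $r_n(i)$ measures how redundant coordinate $i$ has become by scale $n$.

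> **Algorithm 1 (Grouping).**
> **Input:** $y\in\mathbb R^k$, a metric $\rho$, and $\Delta>0$.
>
> 1. Let $L$ be the smallest positive integer with $16^L\ge\log_2k$. Put $\varepsilon_n=4^{-n}D$, and $r_L(i)=0$ for all $i$.
> 2. For $n=L-1,\dots,0$ and all $i$, compute
> $$
> r_n(i)=4\max\Big\{r_{n+1}(i),\ \max_{j<i:\ \rho(i,j)\le\varepsilon_n}\Big[\frac\Delta2-\max\big(|y_i-y_j|,\ r_{n+1}(j)\big)\Big]\Big\},
> $$
> where an empty maximum is $-\infty$.
> 3. Call $i$ a *root* if $r_0(i)=0$. Otherwise take the largest $n$ with $r_n(i)>0$. The *parent* of $i$ is the first $j$ that attains the inner maximum for this $n$.
> 4. Follow parents from $i$ until a root $R(i)$ is reached.
>
> **Output:** $\hat y_i:=y_{R(i)}$ for $i\in[k]$.

A parent always has a smaller index, so Step 4 terminates. The algorithm takes $O(k^2L)$ operations.

**Theorem 2.1.** *Let $G$ be a centered Gaussian vector with $\operatorname{Var}(G_i-G_j)\le\rho(i,j)^2/N$ for all $i,j$. Let $A$ be a nonempty proper subset of $[k]$, and suppose that $\min_{i\in A}\theta_i-\max_{j\notin A}\theta_j\ge\Delta$. If $\alpha\le1/2$ and $N\Delta^2\ge2400H_\alpha(\rho)$, then the output of Algorithm 1 for $y=\theta+G$ satisfies*

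$$
\mathbb P\Big(\min_{i\in A}\hat y_i>\max_{j\notin A}\hat y_j\Big)\ge1-\alpha .
$$

The hypothesis does not make $G$ uniformly small: $\max_iG_i-\min_iG_i$ may be far larger than $\Delta$.

The second theorem concerns the estimation of $S$. Let $Z_1,\dots,Z_\nu$ be i.i.d. $N_k(0,\Sigma)$ with $\Sigma$ positive definite, and define

$$
d(i,j)^2=\operatorname{Var}(Z_{1i}-Z_{1j}),\qquad
\hat d(i,j)^2=\frac1\nu\sum_{l=1}^\nu(Z_{li}-Z_{lj})^2,\qquad
\Lambda(k,\nu)=1+\ln_+\frac{\ln k}\nu .
$$

**Theorem 2.2.** *For all $k$, $\Sigma$ and $\nu\ge1$:*

1. $\mathbb P\big(S(\hat d)<cS(d)\big)\le2e^{-c\nu}$;
2. $\mathbb E\,S(\hat d)^2\le C\Lambda(k,\nu)^2S(d)^2$.

### 2.1 Proofs

We use the following standard facts [4, 19].

- **(F1)** If $F$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le b^2$ and $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(2b^2)}$.
- **(F2)** The expected maximum of $m$ centered Gaussian variables with variances at most $b^2$ is at most $b\sqrt{2\ln m}$. If they are jointly Gaussian and all their differences have variance at least $\varepsilon^2$, it is at least $c\varepsilon\sqrt{\ln m}$ (Sudakov's inequality).
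- **(F3)** $\mathbb P(\chi^2_\nu\le\eta\nu)\le(e\eta)^{\nu/2}$, and $\mathbb P(\chi^2_\nu/\nu\notin[1/4,4])\le2e^{-c\nu}$.
- **(F4)** A ball of radius $b$ in $\mathbb R^\nu$ contains at most $(1+2b/\delta)^\nu$ points at mutual distances at least $\delta$.

Put $M_n=M(\varepsilon_n)$ for $n<L$, and $M_L=k$. For $h\in\mathbb R^k$ put $\|h\|=\max_{i\ne j}|h_i-h_j|/\rho(i,j)$.

**Lemma 1.** *For every input $y$ and every $0\le n\le L$:*

*(a) Replacing $y$ by $y+h$ changes $r_n(i)$ by at most $4\varepsilon_n\|h\|$.*

*(b) For any closed interval $I$ of length $\Delta/4$, at most $M_n$ indices satisfy both $r_n(i)<\Delta$ and $y_i\in I$.*

*(c) If $j$ is the parent of $i$, then $|y_i-y_j|<\Delta/2$. Moreover, for some $m\in\{1,\dots,L\}$ we have $\rho(i,j)\le4\varepsilon_m$, $r_m(i)=0$ and $r_m(j)<\Delta/2$.*

*Proof.* For (a), use downward induction on $n$. Each $r_{n+1}(\cdot)$ changes by at most $4\varepsilon_{n+1}\|h\|=\varepsilon_n\|h\|$. The same bound holds for each $|y_i-y_j|$ in Step 2. Taking maxima and multiplying by $4$ gives the claim.

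Part (b) is trivial for $n=L$. For $n<L$, suppose that $j<i$ both satisfy the two conditions and that $\rho(i,j)\le\varepsilon_n$. Then $r_{n+1}(j)\le r_n(j)/4<\Delta/4$ and $|y_i-y_j|\le\Delta/4$. Hence $r_n(i)\ge4(\Delta/2-\Delta/4)=\Delta$, a contradiction. The indices in question are thus at mutual distances greater than $\varepsilon_n$.

For (c), take $n$ as in Step 3 and $m=n+1$. Since $r_m(i)=0<r_n(i)$, the bracket in Step 2 is positive for the parent $j$. ∎

The roots depend on the data, so they might seem to be chosen because their noise is extreme. The next lemma rules this out. By Lemma 1(a), an index with a low score keeps a fairly low score when its noise is shifted towards zero. By Lemma 1(b), few indices can have such scores.

Work in the setting of Theorem 2.1 and put $Y=\theta+G$. After adding a constant to $\theta$, we may assume that $\theta_j\ge\Delta/2$ on $A$ and $\theta_j\le-\Delta/2$ off $A$. For $0\le m\le L$ and $o\in[k]$, call $j$ *$(m,o)$-misleading* if $\rho(j,o)\le5\varepsilon_m$, $r_m(j)<\Delta/2$, and

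$$
\text{either}\quad j\notin A,\ \ Y_j-G_o\ge-\Delta/4,\qquad\text{or}\quad j\in A,\ \ Y_j-G_o\le\Delta/4 .
$$

**Lemma 2.** *Let $x_m=N\Delta^2/(800\varepsilon_m^2)$. The probability that an $(m,o)$-misleading index exists is at most $2M_m/(e^{x_m}-1)$.*

*Proof.* Write $\varepsilon=\varepsilon_m$ and $\lambda=N\Delta/(100\varepsilon^2)$, so that $x_m=\lambda\Delta/8$. Fix $j\notin A$ with $\rho(j,o)\le5\varepsilon$, and set

$$
W=G_j-G_o,\qquad v=\operatorname{Var}W\le25\varepsilon^2/N,\qquad h_a=\lambda\operatorname{Cov}(G_a,W),\quad a\in[k].
$$

Then $\lambda v\le\Delta/4$. The Cauchy–Schwarz inequality gives $\|h\|\le5\lambda\varepsilon/N=\Delta/(20\varepsilon)$. By Lemma 1(a), adding $h$ to the input changes $r_m(j)$ by at most $\Delta/5$.

Let $E$ be the set of values of $G$ for which $j$ is misleading. The Gaussian change-of-measure formula reads

$$
\mathbb P(G\in E)=\mathbb E\big[\mathbf 1\{G+h\in E\}\,e^{-\lambda(W+\lambda v/2)}\big].
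$$

Put $T_j=Y_j-G_o+\Delta/2$. Since $\theta_j\le-\Delta/2$, we have $T_j\le W$. On the event $\{G+h\in E\}$ we have $T_j+\lambda v\ge\Delta/4$, and the score computed from $Y$ satisfies $r_m(j)<\Delta$. On this event, therefore, $T_j\ge0$ and

$$
W+\frac{\lambda v}2\ge\frac{T_j}2+\frac{T_j+\lambda v}2\ge\frac{T_j}2+\frac\Delta8 .
$$

It follows that

$$
\mathbb P(j\text{ is misleading})\le e^{-x_m}\,\mathbb E\big[\mathbf 1\{r_m(j)<\Delta,\ T_j\ge0\}\,e^{-\lambda T_j/2}\big].
$$

Sum over $j\notin A$. For each integer $l\ge0$ and each realization, Lemma 1(b) allows at most $M_m$ indices with $r_m(j)<\Delta$ and $T_j\in[l\Delta/4,(l+1)\Delta/4]$. The sum is thus at most $M_m\sum_{l\ge0}e^{-(l+1)x_m}=M_m/(e^{x_m}-1)$.

The scores do not change when $(\theta,G)$ is replaced by $(-\theta,-G)$, so the same bound holds for the indices in $A$. ∎

*Proof of Theorem 2.1.* Put $\eta_m=H_\alpha/\varepsilon_m^2$. The hypothesis gives $x_m\ge3\eta_m$, and (2.1) gives $\eta_m\ge16^m\ln(2/\alpha)$. We also have $M_m\le\alpha e^{\eta_m}$. For $m<L$ this follows from the definition of $H_\alpha$. For $m=L$ it follows from $\eta_L\ge(\log_2k)\ln(2/\alpha)\ge\ln(k/\alpha)$.

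Let $O_m$ be a maximal set of points at mutual distances at least $\varepsilon_m$. Then $|O_m|\le M_m$, and every point lies within $\varepsilon_m$ of $O_m$. By Lemma 2, the probability that some index is $(m,o)$-misleading for some $m$ and some $o\in O_m$ is at most

$$
\sum_{m=0}^L\frac{2M_m^2}{e^{3\eta_m}-1}\le4\alpha^2\sum_{m\ge0}e^{-\eta_m}\le4\alpha^3\le\alpha .
$$

Suppose that there is no such index. Let $j$ be the parent of $i$, take $m$ from Lemma 1(c), and choose $o\in O_m$ within $\varepsilon_m$ of $i$. Both $i$ and $j$ lie within $5\varepsilon_m$ of $o$ and have $r_m<\Delta/2$. If exactly one of them belonged to $A$, then one of $Y_i-G_o$, $Y_j-G_o$ would exceed $\Delta/4$ and the other would be below $-\Delta/4$. This contradicts $|Y_i-Y_j|<\Delta/2$. Hence $R(i)\in A$ if and only if $i\in A$.

Finally, fix $o\in O_0$. Every root has $r_0=0$ and lies within $\varepsilon_0=D$ of $o$. So the roots in $A$ satisfy $Y_j>G_o+\Delta/4$, and the other roots satisfy $Y_j<G_o-\Delta/4$. ∎

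The next lemma is the usual passage from global to local packings.

**Lemma 3.** *For $0<\alpha\le1$ there are $\varepsilon>0$ and $U\subseteq[k]$ such that $|U|\ge2$, $\operatorname{sep}(U)\ge\varepsilon$, $\operatorname{diam}(U)<4\varepsilon$ and $\varepsilon^2\ln(|U|/\alpha)\ge\frac34H_\alpha$.*

*Proof.* Let $\varepsilon\le D$ attain the maximum in the definition of $H_\alpha$. Let $V$ have $M(\varepsilon)$ points and separation at least $\varepsilon$. If $2\varepsilon>D$, take $U=V$. Otherwise, $[k]$ is covered by $M(2\varepsilon)$ open balls of radius $2\varepsilon$. One of them contains a set $U\subseteq V$ with

$$
\ln|U|\ge\ln\frac{M(\varepsilon)}\alpha-\ln\frac{M(2\varepsilon)}\alpha\ge\frac{H_\alpha}{\varepsilon^2}-\frac{H_\alpha}{4\varepsilon^2}>0. \qquad∎
$$

*Proof of Theorem 2.2.* Write $S=S(d)$. Choose $x_1,\dots,x_k\in\mathbb R^k$ with $d(i,j)=|x_i-x_j|$. We may represent $\hat d(i,j)$ as $|\Gamma(x_i-x_j)|/\sqrt\nu$, where $\Gamma$ is a $\nu\times k$ standard Gaussian matrix. By (F1),

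$$
\mathbb P\big(|\Gamma x|>|x|(\sqrt\nu+t)\big)\le e^{-t^2/2}. \tag{2.2}
$$

**Statement 1.** Take $U$ and $\varepsilon$ from Lemma 3 with $\alpha=1$, and put $K=\ln|U|$. It suffices to bound $S(\hat d)$ below by $c\varepsilon\sqrt K$.

*Case 1: $K\le\nu$.* Apply (F3) with $\eta=e^{-7}$ to the fewer than $e^{2\nu}$ pairs in $U$. With probability at least $1-e^{-\nu}$, the $\hat d$-separation of $U$ is at least $e^{-7/2}\varepsilon$, as required.

*Case 2: $K>\nu$.* Translate the points so that $|x_i|<4\varepsilon$ for $i\in U$, and put $V=\{\Gamma x_i/\sqrt\nu:i\in U\}\subset\mathbb R^\nu$. By (2.2) with $t=\sqrt{6K}$, except with probability $e^{-\nu}$,

$$
\operatorname{diam}(V)\le14\varepsilon\sqrt{K/\nu}.
$$

Let $F(\Gamma)=\mathbb E_g\max_{v\in V}\langle g,v\rangle$, where $g$ is an independent standard Gaussian vector in $\mathbb R^\nu$. Given $g$, the vector $\Gamma^\top g$ is $|g|$ times a standard Gaussian vector. So (F2) gives $\mathbb EF\ge2c_1\varepsilon\sqrt K$ for a universal $c_1>0$. The function $F$ is $4\varepsilon/\sqrt\nu$-Lipschitz in the Frobenius norm. By (F1), $F\ge c_1\varepsilon\sqrt K$ except with probability $e^{-c_1^2\nu/32}$.

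Suppose that both bounds hold. Put $\delta=\frac12c_1\varepsilon\sqrt{K/\nu}$, and let $V'$ be a maximal subset of $V$ with mutual distances at least $\delta$. By (F2),

$$
c_1\varepsilon\sqrt K\le F\le\delta\sqrt\nu+\operatorname{diam}(V)\sqrt{2\ln|V'|}.
$$

Thus $\sqrt{2\ln|V'|}\ge c_1\sqrt\nu/28$, and $S(\hat d)\ge\delta\sqrt{\ln|V'|}\ge c\varepsilon\sqrt K$.

**Statement 2.** Let $n_1$ be the smallest positive integer with $2^{n_1}\ge\ln k$. Let $V_0$ be a single point, and let $V_n=[k]$ for $n\ge n_1$. For $0<n<n_1$, let $V_n$ be a maximal set with mutual $d$-distances greater than $2^{-n/2}S$. Then $|V_n|\le\exp(2^n)$, and each $i$ has a nearest point $\pi_n(i)\in V_n$ within distance $2^{1-n/2}S$.

For each $j<n_1$ there are at most $\exp(3\cdot2^j)$ pairs $(\pi_j(i),\pi_{j+1}(i))$, and each has $d$-length at most $4S2^{-j/2}$. Let $\Xi\ge1$ be the smallest number such that, for every $j$, all these pairs have $\hat d$-length at most $4S\Xi(2^{-j/2}+\nu^{-1/2})$. By (2.2), for $u\ge1$,

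$$
\mathbb P(\Xi>u)\le\sum_{j\ge0}\exp\big(-2^j(u^2/2-3)\big),
$$

so $\mathbb E\Xi^2\le C$. Every point lies within $\hat d$-distance

$$
b_n:=4S\Xi\sum_{n\le j<n_1}(2^{-j/2}+\nu^{-1/2})
$$

of $V_n$. Put $n_0=\lfloor\log_2\nu\rfloor$. For $n\le n_0$,

$$
2^{n/2}b_n\le4S\Xi\big[4+2^{(n-n_0)/2}(n_1-n)_+\big]\le CS\Xi\,\Lambda(k,\nu). \tag{2.3}
$$

Now let $U$ have at least two points and $\hat d$-separation $\delta$. If $\delta>2b_n$, then $|U|\le|V_n|$. In particular $\delta\le2b_0$. If $\delta>2b_{n_0}$, choose $1\le n\le n_0$ with $2b_n<\delta\le2b_{n-1}$; then $\delta^2\ln|U|\le4\cdot2^nb_{n-1}^2$. If $\delta\le2b_{n_0}$, then (F4) gives $|U|\le e^\nu(1+2b_{n_0}/\delta)^\nu$, so $\delta^2\ln|U|\le8\nu b_{n_0}^2$. In both cases (2.3) yields $S(\hat d)\le CS\Xi\Lambda(k,\nu)$. ∎

## 3. A Robbins–Siegmund Result for Arbitrary Dependence

### 3.1 Statistical Framework

Let $X_1,X_2,\dots$ be i.i.d. $N_k(\theta,\Sigma)$ vectors, where $\theta$ is unknown and $\Sigma$ is known and positive definite. Each vector contains one observation from every population. Put $d(i,j)^2=\operatorname{Var}(X_{1i}-X_{1j})$. From now on $D$, $S$ and $H_\alpha$ refer to the metric $d$ unless stated otherwise.

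Fix $1\le s\le k-1$ and $0<\alpha\le1/4$. With $\theta_{[1]}\le\dots\le\theta_{[k]}$ denoting the ordered means, the parameter space is

$$
\Theta_s(\Delta)=\{\theta\in\mathbb R^k:\theta_{[k-s+1]}-\theta_{[k-s]}\ge\Delta\}.
$$

A *procedure* observes whole vectors up to a stopping time $N\ge1$ and then selects $s$ populations. It may be randomized. It is *valid* if it selects the $s$ best populations with probability at least $1-\alpha$ for every $\theta\in\Theta_s(\Delta)$. The minimax sample size is

$$
N^*=N^*(\Sigma,\Delta):=\inf_{\text{valid procedures}}\ \sup_{\theta\in\Theta_s(\Delta)}\mathbb E_\theta N .
$$

For lower bounds we use the following consequence of Wald's identity and the data-processing inequality [10, Lemma 1]. Let $N$ be a stopping time that is almost surely finite under $\theta$ and $\theta'$, and let $E$ be an event determined at time $N$. Then

$$
\mathbb E_\theta N\cdot\tfrac12(\theta-\theta')^\top\Sigma^{-1}(\theta-\theta')\ \ge\ \mathbb P_\theta(E)\ln\frac1{\mathbb P_{\theta'}(E)}-\ln2 . \tag{3.1}
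$$

Replacing the data by their negatives exchanges $s$ and $k-s$. We may therefore assume $s\le k/2$ in the proofs.

### 3.2 Minimax Sample Size

**Theorem 3.1.** *For all $k$, $s$, $\Sigma$, $\Delta>0$ and $\alpha\le1/4$,*

$$
\frac{H_\alpha(d)}{256\,\Delta^2}\ \le\ N^*\ \le\ \Big\lceil\frac{2400\,H_\alpha(d)}{\Delta^2}\Big\rceil .
$$

*The upper bound is attained by a single-stage procedure: apply Algorithm 1 with $\rho=d$ to the sample mean, and select the $s$ populations with the largest $\hat y_i$.*

*Proof.* The upper bound is Theorem 2.1.

For the lower bound, take $U$ and $\varepsilon$ from Lemma 3 and let $m=|U|$. Choose $U'\subseteq U$ of size $\min(m,k-s+1)$, so that $|U'|-1\ge m/2$. Choose a set $A_0$ of $s-1$ populations outside $U'$.

Put $\lambda=2\Delta/\varepsilon^2$ and $b=\Delta+\lambda D^2/2$. Let $\psi_j$ equal $0$ on $U'$, $b$ on $A_0$, and $-b$ elsewhere. For $t\in U'$ define

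$$
\theta^t_j=\lambda\big(\Sigma_{jt}-\tfrac12\Sigma_{jj}\big)+\psi_j .
$$

Then $\theta^t_t-\theta^t_j=\frac12\lambda d(t,j)^2-\psi_j$. Hence $\theta^t\in\Theta_s(\Delta)$, and its best set is $A_0\cup\{t\}$. For $t,u\in U'$ we have $\theta^t-\theta^u=\lambda\Sigma(e_t-e_u)$, where $e_t$ is the $t$th unit vector. So

$$
\tfrac12(\theta^t-\theta^u)^\top\Sigma^{-1}(\theta^t-\theta^u)=\tfrac12\lambda^2d(t,u)^2\le32\Delta^2/\varepsilon^2 .
$$

Consider a valid procedure with finite expected sample sizes, and fix $u\in U'$. Under $\theta^u$, the selections $A_0\cup\{t\}$ with $t\ne u$ have total probability at most $\alpha$. One of them therefore has probability at most $2\alpha/m$. Under the corresponding $\theta^t$, that selection has probability at least $3/4$. Since $m/\alpha\ge8$, inequality (3.1) gives

$$
\frac{32\Delta^2}{\varepsilon^2}\,\mathbb E_{\theta^t}N\ge\frac34\ln\frac m{2\alpha}-\ln2\ge\frac16\ln\frac m\alpha .
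$$

The bound $\varepsilon^2\ln(m/\alpha)\ge\frac34H_\alpha$ completes the proof. ∎

**Remark 1.** For independent populations with variance $\sigma^2$, we have $H_\alpha=2\sigma^2\ln(k/\alpha)$. This is the Robbins–Siegmund expression. It is shown in [12] that in this case the choice of $s$ affects only the leading constant. By Theorem 3.1, the order is independent of $s$ under every dependence structure.

**Remark 2.** The sample size can also be chosen in polynomial time. List the populations by farthest-point traversal, and let $\delta_m$ be the distance from the $m$th point to its predecessors. The first $m$ points have separation $\delta_m$, while any $m$ points include two within distance $2\delta_m$. Hence $\max_{m\ge2}\delta_m^2\ln(m/\alpha)$ lies between $H_\alpha/4$ and $H_\alpha$.

### 3.3 Efficiency of the Natural Rule

In this subsection $s=1$. Let $G\sim N_k(0,\Sigma)$ and $w=\mathbb E\max_iG_i$. Let $N^{\rm nat}$ be the smallest sample size for which selecting the largest sample mean is valid.

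A procedure guarantees *good selection* if its choice $\hat\imath$ satisfies $\mathbb P_\theta(\theta_{\hat\imath}>\theta_{[k]}-\Delta)\ge1-\alpha$ for all $\theta\in\mathbb R^k$. Let $N^{\rm good}$ be the infimum of $\sup_{\theta\in\mathbb R^k}\mathbb E_\theta N$ over such procedures. They are all valid, so $N^{\rm good}\ge N^*$. The relation between the two guarantees is surveyed in [9].

The next lemma adapts the results of [13, 14] to our model, and its Gaussian prior argument is that of [14]. We include the proof because we allow sequential stopping.

**Lemma 4.** *With $w_\alpha^2=w^2+D^2\ln(1/\alpha)$,*

$$
c\,w_\alpha^2/\Delta^2\le N^{\rm good}\le N^{\rm nat}\le1+C\,w_\alpha^2/\Delta^2 .
$$

*Proof.* The configurations $\Delta e_i$ are least favorable for the natural rule. So it is valid with $n$ observations if and only if

$$
\mathbb P\big(\max_jG_j-G_i<\Delta\sqrt n\big)\ge1-\alpha\quad\text{for all }i .
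$$

For arbitrary $\theta$, the displayed event with $i$ the best population implies a good selection. Thus $N^{\rm good}\le N^{\rm nat}$. The variable $\max_jG_j-G_i$ has mean $w$ and is a $D$-Lipschitz function of a standard Gaussian vector. The last inequality of the lemma now follows from (F1).

Theorem 3.1 gives $N^{\rm good}\ge D^2\ln(2/\alpha)/(256\Delta^2)$. It remains to prove that $N^{\rm good}\ge cw^2/\Delta^2$ when $w>40D$.

Take a good-selection procedure with $\mu=\sup_\theta\mathbb E_\theta N<\infty$, and put $n=\lfloor4\mu\rfloor$. Let $\hat\imath$ be its choice if $N\le n$, and let $\hat\imath=1$ otherwise. By Markov's inequality, $\hat\imath$ is good with probability at least $1/2$.

Draw $\theta\sim N_k(0,\Sigma/n)$, and let $Y$ be the mean of the first $n$ observations. The vector $\xi=\theta-Y/2$ has law $N_k(0,\Sigma/(2n))$ and is independent of $\hat\imath$. Moreover,

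$$
\theta_{[k]}-\theta_{\hat\imath}\ \ge\ Q:=(\theta_{[k]}-\theta_1)-\tfrac12\big(\max_jY_j-Y_1\big)-(\xi_{\hat\imath}-\xi_1).
$$

We have $\mathbb EQ=(1-2^{-1/2})w/\sqrt n\ge w/(4\sqrt n)$. By (F1), the standard deviation of $Q$ is at most $(1+\sqrt2)D/\sqrt n$. Chebyshev's inequality gives $Q\ge w/(8\sqrt n)$ with probability at least $3/4$. This event meets the event of good selection, so $w/(8\sqrt n)<\Delta$. Hence $\mu\ge w^2/(256\Delta^2)$. ∎

To separate $w$ from $S$ we use a factorial model, which is needed again in Section 4. Given an integer $n\ge1$, put

$$
K_\ell=16\cdot2^\ell n,\qquad J=\Big\lfloor\log_2\frac{\ln k}{96n}\Big\rfloor,\qquad K=K_J . \tag{3.2}
$$

Assume $J\ge1$, and note that $6K\le\ln k<12K$. The model has $J$ factors, and factor $\ell$ has $3^{K_\ell}$ levels. The set of cells $\mathcal C=\prod_{\ell=1}^J[3^{K_\ell}]$ has size at most $3^{2K}\le k$. For an assignment $\varphi:[k]\to\mathcal C$, let $\Sigma_\varphi$ be the covariance matrix of

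$$
G_i=\sum_{\ell=1}^JK_\ell^{-1/2}\,\xi_{\ell,\varphi_\ell(i)}+K^{-1/2}\zeta_i, \tag{3.3}
$$

where all the $\xi_{\ell,a}$ and $\zeta_i$ are independent standard Gaussian variables.

**Lemma 5.** *Every $\Sigma_\varphi$ satisfies $S^2\le24$. If $\varphi$ is onto, then $w\ge cJ$.*

*Proof.* Two populations that agree in the first $\ell$ factors, $0\le\ell\le J$, satisfy

$$
d^2\le2\Big(\sum_{\ell<j\le J}K_j^{-1}+K^{-1}\Big)=2/K_\ell .
$$

Given $U$ with $|U|\ge2$, take the largest $\ell\le J$ with $3^{K_1+\dots+K_\ell}<|U|$. By the pigeonhole principle, $\operatorname{sep}(U)^2\le2/K_\ell$. If $\ell<J$, then $\ln|U|\le2K_{\ell+1}\ln3\le12K_\ell$. If $\ell=J$, then $\ln|U|\le\ln k<12K_\ell$. This proves the first claim.

For the second claim, removing the $\zeta_i$ does not increase $w$, by Jensen's inequality. The maximum over $\mathcal C$ is then the sum of the maxima for the $J$ factors. Each of these has mean at least $c$, by (F2). ∎

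**Theorem 3.2.** *For all $k$, $\Sigma$ and $\Delta$,*

$$
N^{\rm good}\le N^{\rm nat}\le C\Lambda(k,1)^2N^* .
$$

*Conversely, for every $k$ there is a covariance matrix such that $N^{\rm good}\ge c_\alpha\Lambda(k,1)^2N^*$ for all $\Delta\le1$. Here $\Lambda(k,1)=1+\ln\ln k$ for $k\ge3$.*

*Proof.* When $\nu=1$, the diameter of $\hat d$ is the range of $Z_1$, whose mean is $2w$. So (2.1) and Theorem 2.2 give $w\le C\Lambda(k,1)S$. The upper bound follows from Lemma 4, Theorem 3.1 and $N^*\ge1$.

For the converse, take $n=1$ in (3.2). If $J<1$, the inequality $N^{\rm good}\ge N^*$ suffices. Otherwise take $\Sigma_\varphi$ with $\varphi$ onto. Lemmas 4 and 5 give $N^{\rm good}\ge cJ^2/\Delta^2$, while Lemma 5, (2.1) and Theorem 3.1 give $N^*\le C_\alpha/\Delta^2$. Finally, $J\ge c\Lambda(k,1)$. ∎

In particular, under dependence there is no general way to convert an indifference-zone procedure into a good-selection procedure at a bounded cost in sample size.

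## 4. Two-Stage Procedures

### 4.1 Statistical Framework

Now let $\Sigma$ be unknown, and let $s$ again be arbitrary. Following Stein [18], a *two-stage procedure* first observes $N_0$ vectors. Its total sample size $N\ge N_0$ is a function of these vectors and of auxiliary randomness. The procedure must be valid for every positive definite $\Sigma$.

The cost of not knowing $\Sigma$ is measured by

$$
\mathcal R(k,N_0):=\inf\ \sup_\Sigma\ \limsup_{\Delta\downarrow0}\ \frac{\sup_{\theta\in\Theta_s(\Delta)}\mathbb E_{\theta,\Sigma}N}{N^*(\Sigma,\Delta)} .
$$

The infimum is over all families, indexed by $\Delta$, of such procedures with first-stage size $N_0$. Clearly $\mathcal R\ge1$. As $\Delta\downarrow0$ the first stage itself becomes negligible, so $\mathcal R$ measures only how well it determines the second.

### 4.2 A Plug-in Procedure

The *sample metric* of $n$ vectors assigns to the pair $(i,j)$ the sample standard deviation of the differences $X_{li}-X_{lj}$. It is independent of the sample mean, and it has the law of $\hat d$ in Theorem 2.2 with $\nu=n-1$.

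> **Algorithm 2.**
> **Input:** $\Delta$, $\alpha$, $s$ and $N_0=\nu+1$.
>
> **Stage One:** Observe $N_0$ vectors and compute their sample metric $\hat d$.
>
> **Stage Two:** Observe
> $$N_1=\big\lceil C_1\ln(k/\alpha)+C_2S(\hat d)^2/\Delta^2\big\rceil$$
> new vectors, with sample mean $Y$ and sample metric $\tilde d$. Apply Algorithm 1 to $Y$ with $\rho=2\tilde d$.
>
> **Output:** The $s$ populations with the largest $\hat y_i$.

**Theorem 4.1.** *There are $\nu_0$, $C_1$ and $C_2$, depending only on $\alpha$, such that Algorithm 2 is valid for every $\Sigma$ whenever $\nu\ge\nu_0$. For all $\theta$, $\Sigma$ and $\Delta$ it satisfies*

$$
\mathbb E_{\theta,\Sigma}N\le N_0+C_\alpha\big[\ln k+\Lambda(k,N_0)^2N^*(\Sigma,\Delta)\big].
$$

*Proof.* By Theorem 2.2, we can choose $\nu_0$ so that $S(\hat d)\ge cS(d)$ with probability at least $1-\alpha/3$. By (F3) and a union bound over pairs, we can choose $C_1$ so that, given the first stage, $d/2\le\tilde d\le2d$ with probability at least $1-\alpha/3$.

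On these two events $d\le\rho\le4d$. By (2.1),

$$
H_{\alpha/3}(\rho)\le16\log_2(6/\alpha)\,S(d)^2\le C_\alpha S(\hat d)^2 .
$$

For a suitable $C_2$ we then have $N_1\Delta^2\ge2400H_{\alpha/3}(\rho)$. Given the first stage and $\tilde d$, the vector $Y$ has law $N_k(\theta,\Sigma/N_1)$. Theorem 2.1 bounds the conditional error probability by $\alpha/3$, which proves validity.

The bound on $\mathbb EN$ follows from Statement 2 of Theorem 2.2, together with $\Lambda(k,\nu)\le2\Lambda(k,N_0)$ and $S(d)^2/\Delta^2\le256N^*$. ∎

By Remark 2, $S(\hat d)^2$ may be replaced by its farthest-point approximation at the cost of enlarging $C_2$. The whole procedure then runs in polynomial time.

### 4.3 Choosing the First-Stage Size

The factor $\Lambda^2$ in Theorem 4.1 cannot be improved by any two-stage procedure.

**Theorem 4.2.** *For all $k$, all $s$ and all $N_0>\nu_0$,*

$$
c_\alpha\Big(1+\ln_+\frac{\ln k}{N_0}\Big)^2\le\mathcal R(k,N_0)\le C_\alpha\Big(1+\ln_+\frac{\ln k}{N_0}\Big)^2 .
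$$

*Proof.* The upper bound follows from Theorem 4.1.

For the lower bound, use (3.2) with $n=N_0$. Since $\mathcal R\ge1$, we may assume $J\ge6$, and it suffices to show $\mathcal R\ge c_\alpha J^2$. We hide a difficult subproblem inside the factorial model in such a way that the first stage cannot detect it. Put

$$
\tau=\frac J{6\sqrt K}\ge K^{-1/2},\qquad q=\frac{e^K}k .
$$

Consider two priors on $\Sigma$. Under the first, $\Sigma=\Sigma_\varphi$, where the $\varphi(i)$ are i.i.d. and uniform on $\mathcal C$. The second starts in the same way and then declares each population *free*, independently with probability $q$. For a free population $i$, the noise (3.3) is replaced by $\tau\zeta_i$. Let $Q_0$ and $Q_1$ be the laws of the first-stage data under these priors when $\theta=0$.

**Step 1: the total variation distance between $Q_0$ and $Q_1$ is at most $0.01$.** Regard the $n$ replications of each $\xi_{\ell,a}$ as one vector in $\mathbb R^n$. Define

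$$
P_\ell=\{K_\ell^{-1/2}\xi_{\ell,a}:a\in[3^{K_\ell}]\},\qquad v_z=\sum_{\ell=1}^JK_\ell^{-1/2}\xi_{\ell,z_\ell}\quad(z\in\mathcal C).
$$

Given these vectors, the first-stage samples of the $k$ populations are i.i.d. points of $\mathbb R^n$. Under $Q_0$ their density $f$ is the average over $z$ of the $N(v_z,I/K)$ densities. Under $Q_1$ it is $(1-q)f+qg$, where $g$ is the $N(0,\tau^2I)$ density.

Let $\mathbb B(t)$ be the closed ball of radius $t$ about the origin. Let $E$ be the event that $\mathbb B(1)\subseteq P_\ell+\mathbb B(1/2)$ for all $\ell$. By (F4), $\mathbb B(1)$ has a $1/4$-net of at most $9^n$ points. A ball of radius $1/4$ about a net point lies in $\mathbb B(5/4)$ and contains a cube of side $1/(2\sqrt n)$. Since $K_\ell\ge32n$, a given point of $P_\ell$ falls in this ball with probability at least

$$
\Big(\frac{K_\ell}{8\pi n}\Big)^{n/2}e^{-25K_\ell/32}\ge e^{-0.79K_\ell}.
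$$

There are $3^{K_\ell}$ independent points in $P_\ell$, so

$$
\mathbb P(E^c)\le\sum_{\ell\ge1}9^n\exp\big(-e^{0.3K_\ell}\big)\le\sum_{\ell\ge1}e^{-K_\ell}<10^{-3}.
$$

On $E$ we have $\mathbb B(t+1/2)=\mathbb B(1)+\mathbb B(t-1/2)\subseteq P_\ell+\mathbb B(t)$ for all $t\ge1/2$. Iterating over $\ell$ shows that every point of $\mathbb B(J/2)$ is within $1/2$ of some $v_z$. On this ball, therefore,

$$
f\ge3^{-2K}e^{-K/8}\Big(\frac K{2\pi}\Big)^{n/2}\ge3^{-2K}e^{-K/8}g .
$$

Since $J/2=3\tau\sqrt K$ and $n\le K$, (F1) shows that $g$ gives mass at most $e^{-2K}$ to the complement of $\mathbb B(J/2)$. Let $g'$ be $g$ conditioned on this ball. Then $g'\le e^{3K}f$.

Replacing $g$ by $g'$ changes the joint law of the $k$ points by at most $kqe^{-2K}=e^{-K}$ in total variation. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so

$$
\mathrm{KL}\big(((1-q)f+qg')^{\otimes k}\,\big\|\,f^{\otimes k}\big)\le kq^2\int\frac{(g')^2}f\le\frac{e^{5K}}k\le e^{-K}.
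$$

By Pinsker's inequality, the total variation distance between $Q_0$ and $Q_1$ is at most $10^{-3}+e^{-K}+e^{-K/2}<0.01$.

**Step 2: a procedure that is cheap under the first prior often stops early under the second.** Every matrix in the support of either prior is at least $I/K$. For $\theta\in\{0,\Delta\}^k$, the divergence between the first-stage laws at $\theta$ and at $0$ is thus at most $nkK\Delta^2/2$. Take $\Delta\le1$ so small that these laws are within $0.01$ in total variation.

Consider a two-stage procedure that is valid for every $\Sigma$. Fix $\theta^\circ\in\{0,\Delta\}^k$ with exactly $s$ nonzero entries, and put

$$
\mu=\max_\varphi\mathbb E_{\theta^\circ,\Sigma_\varphi}N .
$$

Suppose that $\mu<\infty$, and let $m=\lfloor10\mu\rfloor$. By Markov's inequality, the event $\{N\le m\}$ has probability at least $0.9$ under each $(\theta^\circ,\Sigma_\varphi)$. This event depends only on the first stage and the auxiliary randomness. Its probability is therefore at least $0.89$ under $Q_0$, and at least $0.88$ under $Q_1$.

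The number of free populations is binomial with mean $e^K$, so it is at least $e^K/2$ with probability at least $0.99$. Hence some $\Sigma'$ in the support of the second prior has at least $e^K/2$ free populations and satisfies $\mathbb P_{0,\Sigma'}(N\le m)\ge0.87$.

**Step 3: stopping early under $\Sigma'$ is incompatible with validity.** Choose a set $U$ of $\lceil e^K/2\rceil$ free populations. Since $s\le k/2$, there is a set $A_0$ of $s-1$ populations outside $U$. Let $\theta^0=\Delta\mathbf 1_{A_0}$, and for $i\in U$ let $\theta^i=\theta^0+\Delta e_i$. The events

$$
E_i=\{N\le m\text{ and }A_0\cup\{i\}\text{ is selected}\},\qquad i\in U,
$$

are disjoint. So $\mathbb P_{\theta^0,\Sigma'}(E_i)\le2e^{-K}$ for some $i$. On the other hand, validity and Step 2 give $\mathbb P_{\theta^i,\Sigma'}(E_i)\ge0.86-\alpha\ge1/2$.

Population $i$ is independent of all the others and has variance $\tau^2$. Applying (3.1) at the fixed time $m$ gives

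$$
\frac{m\Delta^2}{2\tau^2}\ge\frac12\ln\frac{e^K}2-\ln2\ge\frac K4 .
$$

Thus $\mu\ge m/10\ge J^2/(720\Delta^2)$.

By Lemma 5, (2.1) and Theorem 3.1, $N^*(\Sigma_\varphi,\Delta)\le C_\alpha/\Delta^2$ for every $\varphi$. So for each sufficiently small $\Delta$, some $\Sigma_\varphi$ has a ratio of at least $c_\alpha J^2$. There are finitely many assignments $\varphi$, so one of them does so along a sequence $\Delta\downarrow0$. ∎

**Corollary 1.** *Fix $\alpha$ and let $N_0=N_0(k)>\nu_0$. Then $\mathcal R(k,N_0(k))$ is bounded as $k\to\infty$ if and only if $\liminf_kN_0(k)/\ln k>0$. For a fixed first-stage size, $\mathcal R$ is of exact order $(\ln\ln k)^2$.*

**Remark 3.** A logarithmic first stage was proposed in [12] on the basis of an approximation for two particular procedures with independent populations. Corollary 1 shows that this order is necessary and sufficient, among all two-stage procedures, when the dependence is also unknown. It does not address the constant in the conjecture $N_0\sim2\ln k$ of [12], which concerns a different sampling model.

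## 5. Discussion

For independent populations with equal variances, the asymptotics of selection are those of the largest noise variable. Under general dependence this remains true for the natural rule and for good selection. For indifference-zone selection it fails. The gap in the means allows strongly correlated populations to be grouped without error, and the cost is then set by one well-separated subfamily.

The constants in our bounds have not been optimized, and $(\ln\ln k)^2$ grows slowly. We therefore do not claim that Algorithm 1, as tuned here, outperforms the natural rule at practical sizes. Three questions remain open.

1. Is there a first-order formula for $N^*$, with a sharp constant, for general sequences of covariance matrices?
2. We count complete replications of all $k$ systems. What replaces $H_\alpha$ when populations may be eliminated and only the observations actually taken are counted?
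3. Gaussianity enters Theorem 2.1 only through the shift in Lemma 2. For which other noise distributions do packing numbers determine the sample size?

Background on the indifference-zone formulation and its sequential variants can be found in [1].

## References

1. R. E. Bechhofer, J. Kiefer and M. Sobel (1968). *Sequential Identification and Ranking Procedures*. University of Chicago Press.
2. R. E. Bechhofer (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25, 16–39.
3. L. Birgé and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 113–150.
4. S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
5. G. M. Clark and W.-N. Yang (1986). A Bonferroni selection procedure when using common random numbers with unknown variances. *Proc. Winter Simulation Conference*.
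6. E. J. Dudewicz and S. R. Dalal (1975). Allocation of observations in ranking and selection with unequal variances. *Sankhyā B* 37, 28–78.
7. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Preserving statistical validity in adaptive data analysis. *Proc. STOC*.
8. M. L. Eaton (1967). Some optimum properties of ranking procedures. *Ann. Math. Statist.* 38, 124–137.
9. D. J. Eckman and S. G. Henderson (2021). Fixed-confidence, fixed-tolerance guarantees for ranking-and-selection procedures. *ACM Trans. Model. Comput. Simul.* 31(2).
10. E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17, 1–42.
11. R. Jacobovic (2018). Asymptotic comparison of two-stage selection procedures under quasi-Bayesian framework. arXiv:1812.10742.
12. R. Jacobovic and O. Zuk (2017). On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electron. J. Stat.* 11, 5375–5405. arXiv:1707.00314.
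13. J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson (2020). An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. arXiv:2006.11685.
14. A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
15. B. L. Nelson and F. J. Matejcik (1995). Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science* 41, 1935–1945.
16. Y. Rinott (1978). On two-stage selection procedures and related probability-inequalities. *Comm. Statist. Theory Methods* 7, 799–811.
17. H. Robbins and D. Siegmund (1968). Iterated logarithm inequalities and related statistical procedures. In *Mathematics of the Decision Sciences, Part 2*. American Mathematical Society.
18. C. Stein (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16, 243–258.
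19. R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
20. Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
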